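# The condition number complexity of smooth risk-averse two stage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of scenario gradient evaluations are needed to solve

$$\min_{x\in X,\;y_1,\dots,y_N\in\mathbb R^m}\ \rho\big(F_1(x,y_1),\dots,F_N(x,y_N)\big),\tag{1}$$

where $\rho$ is a coherent risk measure and the costs $F_i$ are smooth and strongly convex with condition number $\kappa$. The computations of the master are not counted. Without recourse variables, or without risk aversion, the exponent of $\kappa$ is known to be $1/2$. We prove that with both, for polynomially many scenarios and polynomial accuracy, the optimal exponent is $2/3$.

The upper bound holds for every coherent risk measure and uses a truncated Moreau–Yosida regularization. The lower bound holds for randomized methods, for the worst-case risk measure with at least $\kappa$ scenarios, in polynomial dimension. For arbitrarily many scenarios we obtain the upper exponent $3/4$. If a second risk measure is applied after the recourse decision, the optimal exponent is $1$, so in the worst case acceleration is impossible.

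## 1 Introduction

Decomposition methods aim to solve a risk-averse problem with about the effort of its risk-neutral counterpart. Collado, Papp and Ruszczyński [4] developed such methods for linear two stage problems with two nested coherent risk measures. They observed that a *truncated* proximal term, acting on only some of the variables, can be faster than a full one. They proved no rates. Rates for nonsmooth two stage problems, and for inexact second stage solutions, appear in [8, 18].

For smooth strongly convex costs the benchmark is Nesterov's bound of $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. It holds for (1) when $\rho$ is the expectation. It also holds without the variables $y_i$, for the maximum [13, Section 2.3] and, as Lan and Zhang [11] showed, for general convex risk measures. For problem (1) itself, the only general bounds we know are of order $\kappa$. They follow from the gradient method for composite problems [6], or from running an accelerated second stage solver inside the method of [11].

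In this article we show that neither $\sqrt\kappa$ nor $\kappa$ is the answer. Let $\Delta$ bound the initial errors and let $\varepsilon$ be the target accuracy.

* For every coherent $\rho$, problem (1) can be solved in $O(\kappa^{2/3}(1+\log N)^{1/6}\log\kappa\,\log(\Delta/\varepsilon))$ rounds (Theorem 7). It can also be solved in $O(\kappa^{3/4}\log(\Delta/\varepsilon))$ rounds, whatever $N$ is (Theorem 3).
* For the worst-case measure, a polytope $X$, polynomial dimension and $N\ge\kappa$, every method needs $\Omega(\kappa^{2/3}/\log^{4/3}\kappa)$ rounds to reach $\varepsilon=\Delta/\kappa$ (Theorem 11).
* In the nested model of [4] with smooth strongly convex costs, $O(\kappa\log(\Delta/\varepsilon))$ rounds suffice. For worst-case measures and $\varepsilon=\Delta/\kappa^2$, $\Omega(\kappa/\log\kappa)$ rounds are necessary (Theorem 12).

Our methods use several known ideas: contracting proximal steps [5], inexact proximal steps with a relative error test [10], minimization over small balls [2, 3, 7], and Sherman's joint regularizer for decisions and weights [16], used for regularized games in [9]. The new ingredient is to accelerate the first stage only, while the recourse variables take plain truncated proximal steps.

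The lower bounds hide information in a chain, as in [12, 17], and use a cutoff as in [19]. A related cube root appears in the lower bound of [3] for problems without recourse. Our new ingredient is a family of known linear terms that cancels the effect of strong convexity along an unknown path.

## 2 Basics

Let $p$ be a positive probability vector on $\{1,\dots,N\}$. A coherent risk measure [1] has the representation [15, Theorem 6.4]
$$\rho(Z)=\max_{\mu\in\mathcal A}\sum_i\mu_iZ_i,$$
where $\mathcal A$ is a closed convex set of probability vectors. After deleting scenarios that always have weight zero, we may assume that $\mathcal A$ contains a positive vector. The *worst-case measure* is $\rho(Z)=\max_iZ_i$. For equally likely scenarios it is the Average Value-at-Risk with tail probability $1/N$.

Write $\mathrm{KL}(\mu,\mu')=\sum_i\mu_i\log(\mu_i/\mu_i')$, and recall that $\sum_i(\sqrt{\mu_i}-\sqrt{\mu_i'})^2\le \mathrm{KL}(\mu,\mu')$. Define
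$$H=\max\Big\{1,\ \max_{\mu\in\mathcal A}\mathrm{KL}(\mu,p)\Big\},\qquad \rho_\tau(Z)=\max_{\mu\in\mathcal A}\Big\{\sum_i\mu_iZ_i-\tau\,\mathrm{KL}(\mu,p)\Big\}.$$
The function $\rho_\tau$ is convex, monotone and translation equivariant, and $\rho-\tau H\le\rho_\tau\le\rho$. We use $p$ only as a reference vector. Taking it uniform gives $H\le1+\log N$.

Norms are Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We need the following result ([14, Remark 1]; see also [10, Theorem 2]).

**Theorem 1.** *There are a constant $C$ and a method with the following property. If $\phi$ is convex and $L$-smooth with minimizer $y^\circ$, then $t$ gradient evaluations starting from $y^0$ produce a point $y$ with $\|\nabla\phi(y)\|\le CL\|y^0-y^\circ\|/t^2$.*

If $\phi$ is also $\lambda$-strongly convex, then $\|y-y^\circ\|\le\|\nabla\phi(y)\|/\lambda$. Restarting the method therefore halves the distance to $y^\circ$ every $O(\sqrt{L/\lambda})$ evaluations.

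## 3 A Two Stage Problem

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. Let each $F_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be $\sigma$-strongly convex and $L$-smooth, and put $\kappa=L/\sigma\ge2$. A *policy* is a point $w=(x,y_1,\dots,y_N)$ with $x\in X$, and $w_i=(x,y_i)$. We write $\Phi$ for the objective of (1), $\Phi^*$ for its minimum, and $\Phi_\tau$ for the objective with $\rho_\tau$ in place of $\rho$.

Let $f_i(x)=\min_yF_i(x,y)$, attained at $y_i(x)$. The map $y_i(\cdot)$ is $\kappa$-Lipschitz. The function $\rho(f_1(x),\dots,f_N(x))$ is $\sigma$-strongly convex. Its minimum over $X$ is $\Phi^*$, attained at a point $x^*$.

A method is given $X$, $\rho$, $L$, $\sigma$, a policy $(x^0,y^0)$, and a number $\Delta$ such that
$$\Phi(x^0,y^0)-\Phi^*\le\Delta,\qquad F_i(x^0,y_i^0)-f_i(x^0)\le\Delta\quad\text{for all } i.\tag{2}$$
In particular, $\|x^0-x^*\|^2\le2\Delta/\sigma$. In one *round* the method chooses a point for each scenario and receives the value and gradient of $F_i$ there. All other computations, which we attribute to the *master*, are free. A policy is *$\varepsilon$-optimal* if $\Phi-\Phi^*\le\varepsilon$. We take $\varepsilon\le\Delta/2$.

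Given centers $\bar y_i$ and $\lambda>0$, consider the truncated Moreau–Yosida regularization, in which only $y$ carries a proximal term:
$$G_i(x)=\min_y\Big\{F_i(x,y)+\frac\lambda2\|y-\bar y_i\|^2\Big\}.$$
It is convex. Denote the minimizer by $y_i^\lambda(x)$.

**Lemma 2.** *Let $0<\alpha<1$ and $\lambda=\sigma(1-\alpha)/\alpha$. For all $\bar x,u,x,x'$,*
$$G_i((1-\alpha)\bar x+\alpha u)\le(1-\alpha)F_i(\bar x,\bar y_i)+\alpha f_i(u),\tag{3}$$
$$\lambda\|y_i^\lambda(x)-y_i^\lambda(x')\|^2\le\tfrac L4\|x-x'\|^2.\tag{4}$$

*Proof.* For (3), insert $y=(1-\alpha)\bar y_i+\alpha y_i(u)$. Strong convexity gains at least $\frac12\sigma\alpha(1-\alpha)\|y_i(u)-\bar y_i\|^2$, which equals the proximal term.

For (4), let $(g,s)$ be the difference of the gradients of $F_i$ at $(x,y_i^\lambda(x))$ and $(x',y_i^\lambda(x'))$. Then $s=-\lambda(y_i^\lambda(x)-y_i^\lambda(x'))$. Cocoercivity of $\nabla F_i$ bounds the left side of (4) by $\langle g,x-x'\rangle-\|g\|^2/L$, which is at most the right side. □

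## 4 The Accelerated Truncated Proximal Point Method

### 4.1 The method

Set $\alpha=1/(2\sqrt\kappa)$, $\lambda=\sigma(1-\alpha)/\alpha$ and $\beta=L\alpha$.

**Step 0.** Set $\bar x:=x^0$, $v:=x^0$ and $\bar y:=y^0$.

**Step 1.** Set $z:=(1-\alpha)\bar x+\alpha v$. For each $i$, find $y_i^+$ such that $(g_i,s_i)=\nabla F_i(z,y_i^+)$ satisfies
$$\|s_i+\lambda(y_i^+-\bar y_i)\|\le\tfrac\lambda2\|\bar y_i-y_i^\lambda(z)\|.\tag{5}$$

**Step 2.** Form the cuts $c_i(u)=F_i(z,y_i^+)+\langle g_i,u-z\rangle-\|s_i\|^2/(2\sigma)$. Let $v^+$ minimize
$$\rho(c(u))+\tfrac\sigma2\|u-z\|^2+\tfrac\beta2\|u-v\|^2\quad\text{over } u\in X.$$

**Step 3.** Set $x^+:=(1-\alpha)\bar x+\alpha v^+$. Replace $(\bar x,\bar y,v)$ by $(x^+,y^+,v^+)$ and go to Step 1.

### 4.2 Convergence

**Theorem 3.** *For every $N$ and every coherent $\rho$, the method finds an $\varepsilon$-optimal policy in $O(\kappa^{3/4}\log(\Delta/\varepsilon))$ rounds, solving $O(\sqrt\kappa\log(\Delta/\varepsilon))$ master problems.*

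*Proof.* By Theorem 1, Step 1 takes $O(\sqrt{1+L/\lambda})=O(\kappa^{1/4})$ rounds.

By (5) and strong convexity, $\|y_i^+-y_i^\lambda(z)\|\le\frac12\|\bar y_i-y_i^\lambda(z)\|$. Hence the right side of (5) is at most $\lambda\|y_i^+-\bar y_i\|$. Squaring gives $\|s_i\|^2\le2\lambda\langle s_i,\bar y_i-y_i^+\rangle$. Convexity then yields
$$F_i(\bar x,\bar y_i)\ge F_i(z,y_i^+)+\langle g_i,\bar x-z\rangle+\|s_i\|^2/(2\lambda).$$
Multiply by $1-\alpha$ and add $\alpha c_i(v^+)$. The terms in $\|s_i\|^2$ cancel. Since $x^+-z=\alpha(v^+-v)$, smoothness gives
$$F_i(x^+,y_i^+)\le(1-\alpha)F_i(\bar x,\bar y_i)+\alpha\Big[c_i(v^+)+\tfrac\beta2\|v^+-v\|^2\Big].$$

Strong convexity of $F_i$ gives $c_i(u)+\frac\sigma2\|u-z\|^2\le f_i(u)$. Comparing $v^+$ with $x^*$ in Step 2, we get
$$\rho(c(v^+))+\tfrac\beta2\|v^+-v\|^2\le\Phi^*+\tfrac\beta2\|v-x^*\|^2-\tfrac{\beta+\sigma}2\|v^+-x^*\|^2.$$

Apply $\rho$ to the preceding bound on $F_i(x^+,y_i^+)$ and use this inequality. As $\alpha\beta=\sigma/4$, we have $\beta\le(1-\alpha)(\beta+\sigma)$. Thus
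$$\Phi(\bar x,\bar y)-\Phi^*+\tfrac12\alpha(\beta+\sigma)\|v-x^*\|^2$$
is multiplied by at most $1-\alpha$ in each iteration. Initially it is at most $2\Delta$. □

## 5 The Truncated Trust Region Method

To improve the exponent we take a larger $\alpha$. A single cut then no longer describes $G_i$ well enough. Instead we restrict each step to a small set, on which the full accelerated rate is available.

### 5.1 Problems on small sets

Let $W$ be a compact convex set of policies. Suppose that $\hat w\in W$ and that $\|w_i-\hat w_i\|\le D$ for all $w\in W$ and all $i$. Let $Q_i$ be known quadratic functions with Hessian $\lambda I$, where $0<\lambda\le L$. We wish to find
$$\Psi^\circ=\min_{w\in W}\Psi(w),\qquad\Psi(w)=\rho_\tau\big((F_i(w_i)+Q_i(w_i))_{i=1}^N\big).$$

For a pair $\zeta=(u,\mu)$, with $u\in W$ and $\mu$ a probability vector, put
$$r(\zeta)=\tfrac12\sum_i\mu_i\|u_i-\hat w_i\|^2+12D^2\,\mathrm{KL}(\mu,p).$$
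For $\mu'>0$ let $V(\zeta,\zeta')=r(\zeta)-r(\zeta')-\langle\nabla r(\zeta'),\zeta-\zeta'\rangle$.

**Lemma 4.** *With $e_i=\|u_i-u_i'\|$,*
$$\tfrac14\sum_i\mu_ie_i^2\le V(\zeta,\zeta')\le\tfrac32\sum_i\mu_i'e_i^2+24D^2\,\mathrm{KL}(\mu,\mu').$$
*In particular, $r$ is convex.*

*Proof.* Direct calculation gives
$$V=\tfrac12\sum_i\mu_ie_i^2+\sum_i(\mu_i-\mu_i')\langle u_i'-\hat w_i,u_i-u_i'\rangle+12D^2\,\mathrm{KL}(\mu,\mu').$$
Let $d_i=|\sqrt{\mu_i}-\sqrt{\mu_i'}|$. Then $|\mu_i-\mu_i'|\le2\sqrt{\mu_i}\,d_i+d_i^2$, and $e_i\le2D$. So the $i$th cross term has absolute value at most $\frac14\mu_ie_i^2+6D^2d_i^2$. Both bounds now follow from $\sum_id_i^2\le\mathrm{KL}(\mu,\mu')$ and $\mu_ie_i^2\le2\mu_i'e_i^2+8D^2d_i^2$. □

The *model at a policy $a$* is obtained from $F_i+Q_i$ by linearizing $F_i$ at $a_i$. Set $\theta=\frac14\sqrt{\lambda/L}$ and $\beta=2L\theta$. Let $\zeta^0=(\hat w,p)$, and let $w^0$ minimize $\rho_\tau$ of the model at $\hat w$ over $W$.

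Given $w^t$ and $\zeta^t=(u^t,\mu^t)$, spend one round to obtain the model $(m_i)$ at $(1-\theta)w^t+\theta u^t$. Define
$$\bar m_i(u_i)=m_i(u_i)+\tfrac{L\theta}2\|u_i-u_i^t\|^2,$$
$$J(\zeta';\zeta)=\sum_i\mu_i'm_i(u_i)-\sum_i\mu_i\bar m_i(u_i')+\tau\,\mathrm{KL}(\mu,p)+\beta V(\zeta,\zeta^t).$$
Choose $\zeta^{t+1}\in W\times\mathcal A$ that minimizes $J(\zeta^{t+1};\cdot)$ over $W\times\mathcal A$, and set $w^{t+1}=(1-\theta)w^t+\theta u^{t+1}$.

Such a point exists by Kakutani's theorem, since $J$ is continuous and is convex in $\zeta$. We have $\mu^{t+1}>0$, because $\mathcal A$ contains a positive vector and the entropy has infinite slope at zero.

**Lemma 5.** *If $8\lambda D^2\le\tau$, then $\Psi(w^t)-\Psi^\circ\le4LD^2H(1-\theta)^t$.*

*Proof.* Let $w^\circ$ minimize $\Psi$ on $W$. Fix $\mu\in\mathcal A$, put $\zeta=(w^\circ,\mu)$, and define
$$E_t=\sum_i\mu_i(F_i+Q_i)(w_i^t)-\tau\,\mathrm{KL}(\mu,p)-\Psi^\circ.$$
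Smoothness and convexity give
$$(F_i+Q_i)(w_i^{t+1})\le(1-\theta)(F_i+Q_i)(w_i^t)+\theta\,\bar m_i(u_i^{t+1}).\tag{6}$$

Write $\zeta^+$ for $\zeta^{t+1}$. By first-order optimality, $J(\zeta^+;\zeta)-J(\zeta^+;\zeta^+)$ is at least the Bregman divergence of $J(\zeta^+;\cdot)$. That divergence is
$$\tfrac\lambda2\sum_i\mu_i^+\|w_i^\circ-u_i^+\|^2+\tau\,\mathrm{KL}(\mu,\mu^+)+\beta V(\zeta,\zeta^+)\ \ge\ \big(\beta+\tfrac\lambda3\big)V(\zeta,\zeta^+),$$
by the upper bound in Lemma 4 and $8\lambda D^2\le\tau$.

The lower bound in Lemma 4 gives $J(\zeta^+;\zeta^+)\ge\tau\,\mathrm{KL}(\mu^+,p)$. Since $m_i\le F_i+Q_i$, we also have $\sum_i\mu_i^+m_i(w_i^\circ)-\tau\,\mathrm{KL}(\mu^+,p)\le\Psi^\circ$. Together these estimates give
$$\sum_i\mu_i\bar m_i(u_i^+)-\tau\,\mathrm{KL}(\mu,p)-\Psi^\circ\le\beta V(\zeta,\zeta^t)-\big(\beta+\tfrac\lambda3\big)V(\zeta,\zeta^+).$$

Since $\theta\beta=\lambda/8$ and $\theta\le1/4$, we have $\beta\le(1-\theta)(\beta+\lambda/3)$. By (6), the quantities $P_t=E_t+\theta(\beta+\lambda/3)V(\zeta,\zeta^t)$ satisfy $P_{t+1}\le(1-\theta)P_t$.

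The model at $\hat w$ has error between $0$ and $LD^2/2$ on $W$, so $E_0\le LD^2/2$. Also $V(\zeta,\zeta^0)\le13D^2H$. Hence $P_0\le4LD^2H$. It remains to use $E_t\le P_t$ and maximize over $\mu$. □

### 5.2 The method

Enlarging $L$ if necessary, assume that $\kappa\ge2^{14}$. Assume also that $H\le\sqrt\kappa$. We describe one *phase*, which replaces $\Delta$ by $\Delta/2$ in (2). Rescale the costs and the variables so that $\sigma=\Delta=1$ and $L=\kappa$. Set
$$\tau=\frac1{8H},\qquad\alpha=\frac1{128(\kappa H)^{1/3}},\qquad\lambda=\frac{1-\alpha}\alpha\le\kappa,\qquad D_y^2=\frac{\kappa\alpha^3}\lambda.$$

**Step 0.** Set $\bar x:=x^0$, $v:=x^0$ and $\bar y:=y^0$.

**Step 1.** Set $z:=(1-\alpha)\bar x+\alpha v$. For each $i$, find $\hat y_i$ with $\|\hat y_i-y_i^\lambda(z)\|\le D_y/2$.

**Step 2.** Let $W$ consist of the policies with
$$x=(1-\alpha)\bar x+\alpha u,\quad u\in X,\quad\|u-v\|^2\le\alpha,\quad\|y_i-\hat y_i\|\le D_y\ \text{ for all } i.$$
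Let $Q_i(x,y_i)=\frac\lambda2\|(x,y_i)-(z,\bar y_i)\|^2$. By the method of Section 5.1, minimize $\Psi$ over $W$ to accuracy $\alpha^3/256$. Denote the result by $(x^+,y^+)$, and the corresponding $u$ by $u^+$.

**Step 3.** If $\Phi_\tau(x^+,y^+)\le\Phi_\tau(\bar x,\bar y)-\alpha/16$, set $(\bar x,\bar y):=(x^+,y^+)$ (*descent step*). Otherwise set $v:=u^+$ (*null step*).

**Step 4.** If fewer than $\lceil17/\alpha\rceil$ iterations have been made, go to Step 1. Otherwise find $y_i$ with $F_i(\bar x,y_i)\le f_i(\bar x)+1/8$ for all $i$, and return $(\bar x,y)$.

Lemma 5 applies in Step 2 with $\hat w=(z,\hat y)$ and $D^2=2D_y^2$. Indeed, $\|x-z\|^2\le\alpha^3\le D_y^2$ on $W$, and $8\lambda D^2=16\kappa\alpha^3\le\tau$.

### 5.3 Convergence

**Lemma 6.** *Suppose that $\Phi_\tau(\bar x,\bar y)-\Phi^*\ge1/4$ and $\|v-x^*\|^2\le2$. If the step is a null step, then $\|u^+-x^*\|^2\le\|v-x^*\|^2-\alpha/2$.*

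*Proof.* Let $\psi(u)=\rho_\tau(G((1-\alpha)\bar x+\alpha u))$, a convex function, and write $\bar\Phi=\Phi_\tau(\bar x,\bar y)$. By (3),
$$\psi(x^*)\le(1-\alpha)\bar\Phi+\alpha\Phi^*\le\bar\Phi-\alpha/4.$$

By (4), $\|y_i^\lambda(x)-\hat y_i\|\le D_y$ for every $x$ allowed in Step 2. Therefore
$$\Psi^\circ=\min\Big\{\psi(u)+\tfrac12\lambda\alpha^2\|u-v\|^2:\ u\in X,\ \|u-v\|^2\le\alpha\Big\}.$$
Let $u^\circ$ be the minimizer. As $\alpha/2\le\lambda\alpha^2\le\alpha$, strong convexity gives $\|u^+-u^\circ\|\le\alpha/8$. Since $\Phi_\tau\le\Psi$ and the step is null,
$$\psi(u^\circ)\ge\Psi^\circ-\frac{\alpha^2}2>\bar\Phi-\frac\alpha{16}-\frac{\alpha^3}{256}-\frac{\alpha^2}2\ge\bar\Phi-\frac\alpha8.$$

The ball constraint satisfies Slater's condition at $v$. Hence $u^\circ$ minimizes $\psi(u)+\frac\nu2\|u-v\|^2$ over $X$ for some $\nu\ge\lambda\alpha^2$, with $\nu=\lambda\alpha^2$ if the constraint is inactive. Consequently
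$$\alpha/8<\psi(u^\circ)-\psi(x^*)\le\nu\langle u^\circ-v,\,x^*-u^\circ\rangle.\tag{7}$$
The inner product is positive, so
$$\|u^\circ-x^*\|^2\le\|v-x^*\|^2-\|u^\circ-v\|^2.$$

If the constraint were inactive, the right side of (7) would be at most $\alpha\sqrt{2\alpha}\le\alpha/8$, a contradiction. So $\|u^\circ-v\|^2=\alpha$. Replacing $u^\circ$ by $u^+$ increases the squared distance to $x^*$ by at most $2\sqrt2\,\alpha/8+\alpha^2/64\le\alpha/2$. □

**Theorem 7.** *For every coherent $\rho$, an $\varepsilon$-optimal policy for (1) can be found in*
$$O\Big(\kappa^{2/3}\min\{H,\sqrt\kappa\}^{1/6}\,\log\kappa\,\log(\Delta/\varepsilon)\Big)$$
*rounds.*

*Proof.* If $H>\sqrt\kappa$, use Theorem 3. Otherwise consider one phase.

The value $\Phi_\tau(\bar x,\bar y)-\Phi^*$ starts at no more than $1$ and never increases. Suppose it is still at least $1/4$ after the last iteration. Then there were at most $12/\alpha$ descent steps. By Lemma 6 and $\|x^0-x^*\|^2\le2$, there were at most $4/\alpha$ null steps. This contradicts the number of iterations. So the returned policy satisfies
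$$\Phi-\Phi^*\le\tfrac14+\tau H+\tfrac18=\tfrac12,$$
and (2) holds with $\Delta$ halved.

To count rounds, we bound the distances at which the second stage computations start. The point $v$ moves by at most $\sqrt\alpha$ per iteration. Hence all first stage points stay within $B=\lceil17/\alpha\rceil\sqrt\alpha$ of $x^0$, and $\|y_i(z)-y_i(x^0)\|\le\kappa B$.

The proximal map is nonexpansive and fixes $y_i(z)$, so $\|y_i^\lambda(z)-y_i(z)\|\le\|\bar y_i-y_i(z)\|$. Also $\|y_i^+-y_i^\lambda(z)\|\le2D_y$. Thus $\|\bar y_i-y_i(x^0)\|$, initially at most $\sqrt2$, grows by at most $2\kappa B+2D_y$ per iteration.

All starting distances and all reciprocal tolerances are therefore $\kappa^{O(1)}$. By Theorem 1 and Lemma 5, an iteration takes $O(\sqrt{\kappa\alpha}\log\kappa)$ rounds. The final computation in Step 4 takes $O(\sqrt\kappa\log\kappa)$ rounds. So a phase takes
$$O(\sqrt{\kappa/\alpha}\,\log\kappa)=O(\kappa^{2/3}H^{1/6}\log\kappa)$$
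rounds, and $\lceil\log_2(\Delta/\varepsilon)\rceil$ phases suffice. □

## 6 A Lower Bound

We now allow the method to be randomized and to evaluate each cost at $\kappa^d$ arbitrary points per round, where $d\ge0$ is fixed.

### 6.1 Tools

The first lemma makes distant queries useless. Fix a smooth function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

**Lemma 8.** *There is a constant $C_1\ge1$ with the following property. Let $\Lambda\ge0$ be convex and $4$-smooth with $\Lambda(0)=0$, and let $R\ge2$. Then*
$$\Lambda^R(w)=\varphi(\|w\|/R)\Lambda(w)+C_1(\|w\|-R/2)_+^2$$
*is convex and $3C_1$-smooth. It equals $\Lambda$ when $\|w\|\le R/2$, and it is at least $\min\{\Lambda,1\}$ everywhere.*

*Proof.* For $\|w\|\le2R$ we have $\Lambda(w)\le8R^2$ and $\|\nabla\Lambda(w)\|\le8R$. By the product rule, the first term is $C_1$-smooth for an absolute constant $C_1\geq 1$.

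The second term is convex and $2C_1$-smooth. Where $\|w\|\ge R$, its Hessian is at least $C_1I$ and its value is at least $1$. Where $\|w\|\le R$, the first term equals $\Lambda$. So the derivative of $\Lambda^R$ along any line is continuous and piecewise nondecreasing, which proves convexity. The other claims follow from the same observations. □

Next, let the instance depend on independent *secrets* $s_1,\dots,s_S$, each uniform on a finite set $\mathcal B$. Assign to each query and each index $r$ a subset of $\mathcal B$ of size at most $E$, not depending on the secrets. The query *exposes* $s_r$ if $s_r$ belongs to this subset. Queries to functions that do not depend on the secrets expose nothing and are not counted.

**Lemma 9.** *Suppose that for each $r$ there is a function of the query and of $s_1,\dots,s_r$ that gives the correct answer whenever the query exposes none of $s_r,\dots,s_S$. Consider a method that makes at most $Z$ queries in at most $S$ rounds. With probability at least $1-ZSE/|\mathcal B|$, for every $r$, no query of round $r$ exposes any of $s_r,\dots,s_S$.*

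*Proof.* Run the method with the $r$th of these functions supplying the answers in round $r$. The queries of round $r$ are then independent of $s_r,\dots,s_S$. A union bound proves the claim for this simulated run. On that event, induction on $r$ shows that the simulated run and the true run coincide. □

Finally we define the first stage set. Let $K\ge2$ and $h$ be integers, and put $M=Kh$ and $\mathcal B=\{0,1\}^h$. A *path* is a sequence $(a_1,\dots,a_K)\in\mathcal B^K$, with the convention $a_0=0$.

The first stage coordinates are $x_{\ell,k,c,a}$, where $1\le\ell\le K$, $1\le k\le h$, $c\in\{0,1\}$ and $a\in\mathcal B$. The *vertex* of a path has coordinate $1$ if $a=a_{\ell-1}$ and $c=a_{\ell,k}$, and $0$ otherwise. Let $X$ be the convex hull of all vertices. Then $\|x\|^2\le M$ on $X$.

Choose a prime $\pi\in[2Mh,4Mh]$. For $a\in\mathcal B$, let $P_a$ be the polynomial over $\mathbb F_\pi$ of degree less than $h$ whose coefficients are the bits of $a$. The scenarios are the tuples $\omega=(\ell,k,c,\xi,v)$ with $\xi,v\in\mathbb F_\pi$. There are $2M\pi^2\le32M^3h^2$ of them. Define $T_\omega x\in\mathbb R^{\mathcal B}$ by
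$$(T_\omega x)_a=\begin{cases}x_{\ell,k,c,a}&\text{if }P_a(\xi)=v,\\0&\text{otherwise,}\end{cases}$$
and let $\Sigma_\omega(x)=\sum_a(T_\omega x)_a$. This linear function takes values in $[0,1]$ on $X$.

Fix a path $b$. Call $\omega$ *active* if $P_{b_{\ell-1}}(\xi)=v$, and *wrong* if $c\ne b_{\ell,k}$. Put $t_\omega(x)=x_{\ell,k,c,b_{\ell-1}}$. Say that $x\in X$ *finds* $b$ if
$$x_{K,1,0,b_{K-1}}+x_{K,1,1,b_{K-1}}>1/2.$$
For a given $x$, at most one value of $b_{K-1}$ has this property.

**Lemma 10.** *If $x\in X$ does not find $b$, then some active wrong scenario $\omega$ satisfies $t_\omega(x)\ge1/(2M)$ and $\Sigma_\omega(x)\le2t_\omega(x)$.*

*Proof.* Write $x$ as the mean vertex of a random path $(a_\ell)$, and let $\gamma_\ell=\Pr(a_\ell=b_\ell)$. Then $\gamma_0=1$, $\gamma_{K-1}\le1/2$, and
$$\gamma_{\ell-1}-\gamma_\ell\le\Pr(a_{\ell-1}=b_{\ell-1},\ a_\ell\ne b_\ell)\le\sum_kx_{\ell,k,1-b_{\ell,k},b_{\ell-1}}.$$
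So for some $\ell$ and $k$, with $c=1-b_{\ell,k}$, the number $t=x_{\ell,k,c,b_{\ell-1}}$ is at least $1/(2M)$.

Take $\xi$ uniformly at random and $v=P_{b_{\ell-1}}(\xi)$. Two distinct polynomials $P_a$ agree at fewer than $h$ points. Hence the mean of $\Sigma_\omega(x)$ is at most $t+h/\pi\le2t$. □

### 6.2 The instance

Put $L=3C_1+1$ and $\sigma=L/\kappa$. Choose $K$, $h$ and an integer $q\ge1$ such that
$$\sigma\le\frac1{128M^3},\qquad\sigma q^2\le\frac1{128M}.\tag{8}$$
Set $\delta=1/(16M\sqrt q)$ and $R=2(\sqrt M+q)$.

The recourse variable has coordinates $y_{j,a}$, where $1\le j\le q$ and $a\in\mathcal B$. The secrets are independent and uniform on $\mathcal B$, and they are ordered as
$$s_{1,1},\dots,s_{1,q},\ b_1,\ s_{2,1},\dots,s_{2,q},\ b_2,\ \dots,\ s_{K,q},\ b_K.$$

For $\omega=(\ell,k,c,\xi,v)$ write $\eta_j=y_{j,s_{\ell,j}}$. Let $\chi_\omega=1$ if $\omega$ is wrong, and $\chi_\omega=0$ otherwise. If $\omega$ is not active, let $\Lambda_\omega=0$. If it is active, let
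$$\Lambda_\omega(x,y)=\frac12\Big(t_\omega(x)-\frac{\eta_1}{\sqrt q}-2\delta\Big)_+^2+\frac12\sum_{j=1}^{q-1}(\eta_j-\eta_{j+1}-2\delta)_+^2+\frac{\chi_\omega}2(\eta_q-2\delta)_+^2.\tag{9}$$
Each variable occurs in at most two summands. Each summand involves at most two variables, with coefficients of absolute value at most $1$. So $\Lambda_\omega$ is $4$-smooth. By Lemma 8, the costs
$$F_\omega(x,y)=\Lambda_\omega^R(x,y)+\frac\sigma2\|(x,y)\|^2-\frac{\sigma q^2}2\Sigma_\omega(x)$$
are $\sigma$-strongly convex and $L$-smooth.

To learn whether a scenario is wrong, a method has to follow the chain (9) to its end. The last term of $F_\omega$ refunds the cost of the recourse needed along the true path.

**Theorem 11.** *Fix $d$. For all sufficiently large $\kappa$ and all $N\ge\log^6\kappa$, there is a family of problems (1) with condition number $\kappa$, $N$ scenarios, the worst-case risk measure, a common polytope $X$ and dimensions $\kappa^{O(1)}$, with the following property. Any randomized method that makes at most $\kappa^d$ queries per scenario per round, and returns a $\Delta/\kappa$-optimal policy with probability at least $1/2$ on every member of the family, needs*
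$$\Omega\Big(\frac{\kappa^{1/2}\min\{N,\kappa\}^{1/6}}{\log^{4/3}\kappa}\Big)$$
*rounds. The implied constants depend only on $d$.*

*Proof.* With a constant $C$ to be chosen, take
$$h=\lceil C\log\kappa\rceil,\qquad K=\Big\lfloor\frac1{4h}\Big(\frac{\min\{N,\kappa\}}{h^2}\Big)^{1/3}\Big\rfloor,\qquad q=\big\lfloor(128\sigma M)^{-1/2}\big\rfloor.$$
For large $\kappa$ we have $K\ge2$, $q\ge1$, the inequalities (8), and $32M^3h^2\le N$. Give any remaining scenarios the known cost $\frac\sigma2\|(x,y)\|^2-1$.

Start at the vertex of the zero path, with $y^0=0$. All costs are at most $1$ there, and all are at least $-1$ when $x\in X$. So (2) holds with $\Delta=2$.

*The optimal value is small.* Let $x$ be the vertex of $b$. If $\omega$ is active and not wrong, then $t_\omega(x)=\Sigma_\omega(x)=1$. Take $\eta_1=\dots=\eta_q=\sqrt q$, with all other coordinates of $y$ zero. Then $\Lambda_\omega^R=0$ and $F_\omega=\sigma M/2$.

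In every other scenario, $y=0$ gives cost at most $\sigma M/2$. Hence $\Phi^*\le1/(256M^2)$.

*A good policy finds $b$.* Suppose that $x$ does not find $b$. Take $\omega$ from Lemma 10 and put $t=t_\omega(x)$.

Add the arguments of the positive parts in (9), with weight $1$ on the first and weight $1/\sqrt q$ on each of the other $q$. The sum is $t-2\delta(1+\sqrt q)\ge t/2$. The Cauchy–Schwarz inequality gives $\Lambda_\omega\ge t^2/16$ for every $y$. By Lemma 8 and (8),
$$F_\omega(x,y)\ge\frac{t^2}{16}-\sigma q^2t\ge\frac{t^2}{32}\ge\frac1{128M^2}.$$
So every policy with first stage $x$ has error at least $1/(256M^2)$, which exceeds $\Delta/\kappa$ for large $\kappa$.

*Finding $b$ takes many rounds.* A query with $\|(x,y)\|\ge2R$ exposes nothing, and its answer does not depend on the secrets. Any other query exposes

* $s_{\ell,j}$ if $|y_{j,s_{\ell,j}}|>\delta$;
* $b_\ell$, for $\ell<K$, if $|x_{\ell+1,k,c,b_\ell}|>\delta$ for some $k$ and $c$.

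Thus we may take $E=4R^2/\delta^2$. Treat the output as one more query, which exposes $b_{K-1}$ if it finds $b$.

The summands of (9) correspond to consecutive pairs of secrets:
$$(b_{\ell-1},s_{\ell,1}),\qquad(s_{\ell,j},s_{\ell,j+1}),\qquad(s_{\ell,q},b_\ell).$$
Each summand, including whether it is present, is determined by the secrets up to the second member of its pair. Apart from the first summand at $\ell=1$, it vanishes together with its gradient unless a member of its pair is exposed. So if no secret from position $r$ on is exposed, the answer can be computed from the first $r$ secrets by omitting all later summands. This is the hypothesis of Lemma 9.

Here $S=K(q+1)$ and $ZSE\le\kappa^{d+O(1)}$, where the exponent does not depend on $C$. Choose $C$ so that $ZSE/2^h\le1/3$.

The secret $b_{K-1}$ is in position $(K-1)(q+1)$. A method using fewer rounds than this therefore finds $b$ with probability at most $1/3$ on the random instance, and hence on some fixed instance. Finally, $(K-1)(q+1)=\Omega(\sqrt{\kappa M}/h)$, which is the stated bound. □

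## 7 Risk After the Second Decision

In the model of [4], some uncertainty remains after $y_i$ is chosen. Its smooth counterpart is
$$\min_{x\in X,\ y_1,\dots,y_N}\ \rho_1\Big(\big(\rho_{2i}(F_{i1}(x,y_i),\dots,F_{iN_i}(x,y_i))\big)_{i=1}^N\Big),\tag{10}$$
with coherent risk measures and $\sigma$-strongly convex, $L$-smooth costs. A round now evaluates every $F_{ij}$, and $\Delta$ bounds the initial error in the objective.

**Theorem 12.** *Problem (10) can be solved to accuracy $\varepsilon$ in $O(\kappa\log(\Delta/\varepsilon))$ rounds.*

*Conversely, fix $d$ and let $\kappa$ be sufficiently large. There is a family of problems (10) with worst-case measures at both levels, a polytope $X$, and $\kappa^{O(1)}$ scenarios and variables, with the following property. Any randomized method with at most $\kappa^d$ queries per cost per round needs $\Omega(\kappa/\log\kappa)$ rounds to reach accuracy $\Delta/\kappa^2$ with probability at least $1/2$ on every member.*

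*Both statements also hold for (1) with known linear recourse constraints added.*

*Proof.* The upper bound uses the argument of [6]. At the current policy $w$, replace each $F_{ij}$ by its linearization plus $\frac L2\|\cdot-w_i\|^2$. Move to the minimizer of the resulting upper model of the objective.

Let $w^*$ be optimal. At the feasible point $(1-1/\kappa)w+w^*/\kappa$, strong convexity bounds the model of $F_{ij}$ by $(1-1/\kappa)F_{ij}(w_i)+F_{ij}(w_i^*)/\kappa$. By monotonicity and convexity of the risk measures, the error is multiplied by at most $1-1/\kappa$ in each round.

For the lower bound use the notation of Section 6.1, with
$$L=3C_1+1,\quad\sigma=L/\kappa,\quad h=\lceil C\log\kappa\rceil,\quad K=\lfloor1/(128\sigma h)\rfloor,\quad\delta=1/(8M).$$
The first stage variable is $\tilde x=x/M$, where $x\in X$. The recourse variable is $y\in\mathbb R^{\mathcal B}$, and the only secrets are $b_1,\dots,b_K$. Define
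$$\Lambda_\omega(y)=\tfrac{\chi_\omega}2(y_{b_{\ell-1}}-\delta)_+^2,\qquad U_\omega=\tfrac\sigma2\big(\|\tilde x\|^2+\|y\|^2-\Sigma_\omega(x)\big).$$
With $R=2$, scenario $\omega$ has the costs
$$F_{\omega,*}=U_\omega+\Lambda_\omega^R(y),\qquad F_{\omega,a}=U_\omega+(T_\omega x)_a-y_a\quad(a\in\mathcal B).$$
Start at the vertex $x^0$ of the zero path, with $y_\omega^0=T_\omega x^0$. Then $\Delta=2$ is valid.

Let $x$ be the vertex of $b$ and let $y=T_\omega x$. This $y$ is zero or a coordinate vector, and it is zero if $\omega$ is wrong. All costs then equal $\sigma/(2M)\le1/(256M^2)$.

If $x$ does not find $b$, take $\omega$ and $t$ from Lemma 10. Then $U_\omega\ge-\sigma t\ge-t^2/64$. There are two cases.

* If $y_{b_{\ell-1}}\le3t/4$, then $F_{\omega,b_{\ell-1}}\ge t/4-t^2/64$.
* Otherwise $\Lambda_\omega\ge t^2/8$, so $F_{\omega,*}\ge t^2/8-t^2/64$.

In both cases the objective is at least $t^2/32\ge1/(128M^2)$. So the error exceeds $\Delta/\kappa^2$.

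Only the functions $F_{\omega,*}$ depend on the secrets. A query to one of them exposes $b_r$ if $\|y\|<4$ and $|y_{b_r}|>\delta$, so we may take $E=16/\delta^2$. The function $\Lambda_\omega$ is determined by $b_{\ell-1}$ and $b_\ell$. For $\ell\ge2$ and $\|y\|<4$ it vanishes, together with its gradient, unless $b_{\ell-1}$ is exposed. Lemma 9 applies as before, with $C$ large. It shows that $K-1=\Omega(\kappa/\log\kappa)$ rounds are necessary.

For the last statement, the upper bound is unchanged. In the lower bound, keep only the costs $F_{\omega,*}$ and impose $y_\omega\ge T_\omega x$. The policies used above remain feasible, and only the second case can occur. □

## 8 Conclusions

For smooth strongly convex costs, polynomially many scenarios and polynomial accuracy, the worst-case exponent of the condition number depends on the structure of the recourse.

* It is $1/2$ without recourse.
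* It is $2/3$ when recourse is coupled to the first stage through the cost alone.
* It is $1$ when there are recourse constraints or a second layer of risk.

Truncated regularization attains the middle exponent, and by Theorem 11 no first-order method improves on it by more than logarithmic factors.

These results count rounds only. In particular, we have not bounded the work of solving the fixed point problem in Section 5.1. The lower bounds use worst-case measures and polynomial accuracy. They say nothing about milder measures such as the mean semideviation, or about the linear second stage problems of [4]. For superpolynomially many scenarios a gap remains between the exponents $2/3$ and $3/4$, and for fewer than $\kappa$ scenarios our bounds need not match.
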